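# Relative Entropy and the Shape of the Boundary in Gaussian Statistical Field Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov field in a region communicates with its surroundings only through its boundary values. We ask whether these boundary values know the shape of the boundary. For the free massive scalar field in $\mathbb R^d$, $d\ge3$, we compare the field on a smooth compact connected hypersurface with the field on a continuous deformation of it. For $d=3,4$, the relative entropy is finite exactly when the deformation is an isometric bi-Lipschitz embedding whose differential lies in $W^{(d-1)/4,4}$. For $d\ge5$, finiteness forces a $C^{1,1}$ isometric embedding that preserves the second fundamental form up to sign, and for smooth embeddings this is also sufficient. If $d\ge4$ and the second fundamental form is non-degenerate, only rigid motions have finite relative entropy. For Robin fields and smooth deformations of smooth regions, rigidity sets in at $d=3$ and needs no curvature assumption.

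## 1 Introduction

Two continuum field theories can often be told apart with certainty from a single field configuration. Their relative entropy is then infinite. Whether this happens depends on the parameter that is varied and on the dimension $d$ of Euclidean space. Schröfl and Floerchinger [1] showed that, for free scalar fields in a bounded region, a change of mass has finite relative entropy precisely when $d<4$, and a change of Robin coefficient precisely when $d<3$. Related criteria for Whittle–Matérn fields are given in [2].

The same work also studies mutual information. A field with free boundary conditions splits into a Dirichlet field and an independent *boundary field* [3], and it is argued in [1] that only the boundary fields contribute to the mutual information of two regions. This raises the question of what the boundary field knows about the region itself. Suppose detectors are glued to a sheet and the sheet is then deformed. Can the deformation be detected from one reading of the detectors?

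Stretching changes the leading singularity of the covariance, so one expects it to be visible. Bending is more delicate, since it shortens chords only at second order in the turning angle. Let $\Sigma\subset\mathbb R^d$ be a smooth compact connected hypersurface, possibly with boundary, and let $\mu_\Sigma$ be the law of the free field on $\Sigma$. Let $X:\Sigma\to\mathbb R^d$ be any continuous map for which the pulled-back covariance kernel is integrable, and let $\mu_X$ be the law of the pulled-back field. We call $X$ a *bending* if it is bi-Lipschitz and its differential preserves lengths almost everywhere. For such a map we set

$$\mathcal B(X)=\iint_{\Sigma\times\Sigma}\frac{|\mathrm dX(x)-\mathrm dX(y)|^4}{|x-y|^{2(d-1)}}\,\mathrm dS(x)\,\mathrm dS(y).$$

For $d=3,4$ this is the fourth power of the $W^{(d-1)/4,4}$ seminorm of $\mathrm dX$. Our main result is a complete answer in these two dimensions.

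**Theorem (Theorem 6).** *Let $d\in\{3,4\}$. Then $D_{\rm KL}(\mu_X\|\mu_\Sigma)$ is finite if and only if $X$ is a bending with $\mathcal B(X)<\infty$. For bendings with a given bi-Lipschitz constant, $1+D_{\rm KL}(\mu_X\|\mu_\Sigma)$ is comparable to $1+\mathcal B(X)$.*

Thus a smoothly rolled sheet cannot be distinguished with certainty from a flat one, while a creased sheet can. The critical dimension for bending is five.

**Theorem (Theorems 7 and 8).** *Let $d\ge5$. If $D_{\rm KL}(\mu_X\|\mu_\Sigma)$ is finite, then $X$ is a $C^{1,1}$ bending that preserves the second fundamental form up to sign almost everywhere. For smooth $X$ the converse holds. If $d\ge4$ and the second fundamental form of $\Sigma$ is everywhere non-degenerate, the relative entropy is finite only for rigid motions.*

These statements depend on the boundary condition. A Robin field lives on only one side of the boundary and feels its curvature at first order.

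**Theorem (Theorem 9).** *Let $d\ge3$. Consider Robin fields of equal mass, with smooth non-negative coefficients, on two bounded regions whose smooth connected boundaries are identified by a smooth diffeomorphism. The relative entropy of the boundary fields is finite if and only if the diffeomorphism is a rigid motion that matches the coefficients.*

The closest earlier result known to us is due to Fan and Sung [4, Thm. 1.4]. They show that a quasisymmetric reparametrization of the circle preserves the measure class of the log-correlated field exactly when it is of Weil–Petersson class. The recovery of a planar deformation from one sample of an isotropic field is studied in [5]. Both works concern stretching rather than bending.

On the geometric side, the Nash–Kuiper theorem provides many non-rigid $C^1$ bendings, and their rigidity at higher Hölder or Sobolev regularity is studied in [6, 7, 8]. For $d=3$, Theorem 6 has Hölder threshold $C^{1,1/2}$. De Lellis and Inauen [7] found the same exponent to be critical for the Levi-Civita connection of an isometric embedding.

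*Plan of the paper.* Section 2 expresses the relative entropy through a norm of the covariance kernel. Section 3 relates $\mathcal B$ to the lengths of chords. The Theorems are proved in Section 4, with one rigidity argument deferred to Appendix A.

*Notation and Conventions.* Throughout, $d\ge3$, $n=d-1$ and $m>0$. Rigid motions include reflections. We regard $\mathrm dX(x)$ as a $d\times d$ matrix that annihilates the normal of $\Sigma$. The second fundamental forms of $\Sigma$ and $X$ are $\mathrm{II}$ and $\mathrm{II}_X$. Constants in $\lesssim$ and $\asymp$ may depend on $\Sigma$, on $m$ and, when $X$ is bi-Lipschitz, on its bi-Lipschitz constant.

## 2 Boundary Fields and Relative Entropy

In this Section we define the measures to be compared and reduce their equivalence to a property of a kernel.

### 2.1 Deformed Boundary Fields

Let $G(|x-y|)$ be the kernel of $(-\Delta+m^2)^{-1}$ on $\mathbb R^d$, and write $G(r)=\gamma(r^2)$. The Bessel function formula for $G$ shows that $r^{n-1}G(r)$ has a positive limit as $r\to0$. It also gives, for bounded $s>0$,

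$$-\gamma'(s)\asymp s^{-(n+1)/2},\qquad |\gamma''(s)|\lesssim s^{-(n+3)/2}.\tag{1}$$

**Definition.** A *deformation* of $\Sigma$ is a continuous map $X:\Sigma\to\mathbb R^d$ such that $G(|X(x)-X(y)|)$ is integrable on $\Sigma\times\Sigma$. We denote by $\mu_X$ the law of the centred Gaussian process, indexed by $C^\infty(\Sigma)$, with covariance

$$C_X(f,f')=\iint G(|X(x)-X(y)|)\,f(x)f'(y)\,\mathrm dS(x)\,\mathrm dS(y).$$

For the identity map we write $\mu_\Sigma$ and $C_\Sigma$. If $\Sigma=\partial\Omega$, then $\mu_\Sigma$ is the law of the boundary field of $\Omega$ for free boundary conditions. Every bi-Lipschitz map is a deformation. The form $C_X-C_\Sigma$ has the kernel

$$k(x,y)=G(|X(x)-X(y)|)-G(|x-y|).$$

### 2.2 A Criterion for Equivalence

Let $\mathcal H$ be the completion of $C^\infty(\Sigma)$ with respect to $C_\Sigma$. We use the Feldman–Hájek Theorem in the following form, see [9, Sec. 6.4] and [1, Apps. E, F]. The measures $\mu_X$ and $\mu_\Sigma$ are equivalent exactly when $C_X=C_\Sigma(\cdot,T\cdot)$ for a bounded, boundedly invertible operator $T$ on $\mathcal H$ with $T-I$ Hilbert–Schmidt. In that case

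$$D_{\rm KL}(\mu_X\|\mu_\Sigma)=\tfrac12\operatorname{Tr}(T-I-\log T)<\infty.$$

Otherwise the measures are mutually singular and the relative entropy is infinite.

We give $H^{1/2}(\Sigma)$ the norm

$$\|f\|^2_{H^{1/2}}=\int f^2+\iint\frac{|f(x)-f(y)|^2}{|x-y|^{n+1}},\tag{2}$$

and denote the Hilbert tensor product $H^{1/2}(\Sigma)\otimes H^{1/2}(\Sigma)$ by $\mathcal K$.

**Lemma 1.** *If $D_{\rm KL}(\mu_X\|\mu_\Sigma)<\infty$, then $k\in\mathcal K$. If $X$ is bi-Lipschitz, then $D_{\rm KL}(\mu_X\|\mu_\Sigma)\asymp\|k\|_{\mathcal K}^2$, where both sides may be infinite.*

*Proof.* Suppose a closed subset of $\mathbb R^d$ carries a measure that gives mass $\asymp\ell^n$ to each ball of radius $\ell\le1$ centred on the set. The trace theorem of Jonsson and Wallin [10, Chs. V, VII] states that the trace space of $H^1(\mathbb R^d)$ on this set is the space with norm (2), with bounded restriction and extension. This applies to $X(\Sigma)$ when $X$ is bi-Lipschitz. The bounds are uniform for a given bi-Lipschitz constant, because the theorem also applies to a union of widely separated translates of any sequence of such images.

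The norm (2) is bi-Lipschitz invariant up to constants. Hence

$$C_X(f,f)=\sup\Big\{\Big(\int_\Sigma f\,(F\circ X)\Big)^2:\int_{\mathbb R^d}\big(|\nabla F|^2+m^2F^2\big)\le1\Big\}\asymp\|f\|^2_{(H^{1/2})^*}.\tag{3}$$

Taking the identity for $X$ identifies $\mathcal H$ with the dual of $H^{1/2}$. The Hilbert–Schmidt forms on this dual are exactly the kernels in $\mathcal K$, which proves the first claim. For bi-Lipschitz $X$, (3) confines the spectrum of $T$ to a compact subinterval of $(0,\infty)$. There $t-1-\log t\asymp(t-1)^2$, which proves the second claim. ∎

We need two properties of $\mathcal K$. Both also hold with a cube in place of $\Sigma$. Expanding in Neumann eigenfunctions and using $\sqrt{(1+\lambda)(1+\lambda')}\le1+\lambda+\lambda'$ gives

$$\|k\|_{\mathcal K}\lesssim\|k\|_{H^1(\Sigma\times\Sigma)}.\tag{4}$$

Next, the Sobolev embedding $H^{1/2}\subset L^{2n/(n-1)}$ gives

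$$\int_Af^2\lesssim\ell\,\|f\|^2_{H^{1/2}}\qquad\text{if }|A|\asymp\ell^n.\tag{5}$$

Applied in both variables, this bounds $\ell^{-2}\int_{A\times A'}k^2$ by a multiple of $\|k\|_{\mathcal K}^2$. Bounded kernels are dense in $\mathcal K$, and $n\ge2$. So every $k\in\mathcal K$ satisfies

$$\ell^{2n-2}\operatorname*{avg}_{A\times A'}k^2\longrightarrow0\qquad(\ell\to0),\tag{6}$$

uniformly over sets with $|A|\asymp|A'|\asymp\ell^n$.

## 3 Bendings and Chord Lengths

This Section is purely geometric. We show that $\mathcal B$ measures how much a bending changes the lengths of chords.

### 3.1 The Chord Defect

Let $Q=[0,1]^n$. Fix finitely many smooth embeddings $Y:Q\to\Sigma$ such that any two sufficiently close points of $\Sigma$ lie in the image of one of them. In each such chart put $Z=X\circ Y$ and, for $u,v\in Q$,

$$z=v-u,\qquad r=|Y(v)-Y(u)|,\qquad\rho=|Z(v)-Z(u)|,\qquad E=r^2-\rho^2 .$$

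We call $E$ the *chord defect*. We also write $W_Z(u,v)=\nabla Z(v)-\nabla Z(u)$, and likewise $W_Y$. For a function $F$ on $Q\times Q$ and $0<t\le1$, let

$$\|F\|_{p,a}^p=\iint_{Q\times Q}\frac{|F|^p}{|z|^a}\,\mathrm du\,\mathrm dv,\qquad F_t(u,v)=F(u,u+tz).$$

A change of variables shows that

$$\|F_t\|_{p,a}\le t^{(a-n)/p}\|F\|_{p,a}.\tag{7}$$

For $n\le3$ the function $|z|^{4-2n}$ is integrable. The matrices $\nabla Z$ and $\mathrm dX\circ Y$ are obtained from each other by multiplication with smooth matrices. Therefore, for bi-Lipschitz $X$,

$$1+\mathcal B(X)\asymp1+\sum_{\rm charts}\|W_Z\|_{4,2n}^4\qquad(n\le3).\tag{8}$$

Now let $X$ be a bending, so that $\nabla Z^{\mathsf T}\nabla Z=\nabla Y^{\mathsf T}\nabla Y=:g$ almost everywhere. The vector $Z(v)-Z(u)$ is the mean of $t\mapsto\nabla Z(u+tz)z$ over $[0,1]$. Let $V_Z(u,v)$ be the variance of this function, and define $V_Y$ in the same way. For almost all $(u,v)$ the two functions have the same mean square. Hence

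$$E=V_Z-V_Y,\qquad V_Z\ge0,\qquad0\le V_Y\lesssim|z|^4.\tag{9}$$

Pairing with $\operatorname{sgn}(t-\frac12)$ and using the Cauchy–Schwarz inequality gives

$$|M|^2\le V_Z,\qquad M(u,v):=Z(u)-2Z\big(\tfrac{u+v}2\big)+Z(v).\tag{10}$$

### 3.2 Two-Sided Estimates

**Lemma 2.** *For a bending and $n\le3$, $\;\|W_Z\|^4_{4,2n}\lesssim1+\|E\|^2_{2,2n+4}$.*

*Proof.* By (9) and (10), $\|M\|^4_{4,2n+4}\lesssim1+\|E\|^2_{2,2n+4}$. We pass from second differences to the gradient in the classical way. Let $R(u,v)=Z(v)-Z(u)-\nabla Z(u)z$. If $Z$ is differentiable at $u$, telescoping gives $R=\sum_{j\ge0}2^jM_{2^{-j}}$. By (7),

$$\|R\|_{4,2n+4}\le\sum_{j\ge0}2^{-jn/4}\|M\|_{4,2n+4}.$$

For any $y\in Q$ we have $W_Z(u,v)(y-v)=R(u,y)-R(v,y)-R(u,v)$. Averaging over $y\in Q$ with $|y-v|\le|z|$ yields

$$|W_Z|^4|z|^4\lesssim|R(u,v)|^4+|z|^{-n}\int_{|y-v|\le|z|}\big(|R(u,y)|^4+|R(v,y)|^4\big)\,\mathrm dy.$$

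Multiply by $|z|^{-2n-4}$ and integrate. In the term with $R(u,y)$, integrate first over $v$, using $|z|\ge|y-u|/2$. In the term with $R(v,y)$, integrate first over $u$, using $|z|\ge|y-v|$. The result is $\|W_Z\|_{4,2n}\lesssim\|R\|_{4,2n+4}$. ∎

For the converse we must also control the gradient of $E$. This gradient contains the rotation of the tangent plane within itself, which at first sight is linear in $W_Z$. Korn's inequality shows that it is quadratic on average.

**Lemma 3.** *For a bending and $n\le3$, $\;\|E\|^2_{2,2n+4}+\|\nabla_uE\|^2_{2,2n+2}\lesssim1+\|W_Z\|^4_{4,2n}$.*

*Proof.* Fix a Lebesgue point $u$ of $\nabla Z$ at which $Z$ is differentiable, and consider the Lipschitz vector field

$$w(v)=\tfrac12\nabla_uE(u,v)=\nabla Z(u)^{\mathsf T}\big(Z(v)-Z(u)\big)-\nabla Y(u)^{\mathsf T}\big(Y(v)-Y(u)\big).$$

Since $Y$ and $Z$ induce the same metric,

$$\nabla w+\nabla w^{\mathsf T}=W_Y^{\mathsf T}W_Y-W_Z^{\mathsf T}W_Z.\tag{11}$$

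For $j\ge0$ let $Q_j=\{v\in Q:|v-u|_\infty\le2^{-j}\}$. Let $A_j$ be the mean of $\nabla w$ on $Q_j$, and let $b_j$ be the root mean square of (11) on $Q_j$. The boxes $Q_j$ have aspect ratio at most two. Korn's inequality [11] therefore gives, uniformly in $u$ and $j$,

$$\operatorname*{avg}_{Q_j}|\nabla w-A_j|^2\lesssim b_j^2 .$$

In particular $|A_j-A_{j+1}|\lesssim b_j$. Moreover $A_j\to0$, because $u$ is a Lebesgue point. So the root mean square of $\nabla w$ on $Q_j$ is $\lesssim\sum_{i\ge j}b_i$. Young's inequality for sequences now gives

$$\int_Q\frac{|\nabla w|^2}{|z|^{2n}}\,\mathrm dv\lesssim\sum_j2^{jn}\Big(\sum_{i\ge j}b_i\Big)^2\lesssim\sum_j2^{jn}b_j^2\lesssim\int_Q\frac{|W_Y|^4+|W_Z|^4}{|z|^{2n}}\,\mathrm dv.$$

Integrating over $u$, we obtain $\|\nabla_v\nabla_uE\|_{2,2n}^2\lesssim1+\|W_Z\|^4_{4,2n}$.

Both $w$ and $E$ vanish at $v=u$. Integration along segments and (7) thus give

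$$\|\nabla_uE\|_{2,2n+2}\le\|\nabla_v\nabla_uE\|_{2,2n},\qquad\|E\|_{2,2n+4}\le\|\nabla_vE\|_{2,2n+2}.$$

Since $E$ is symmetric, $\nabla_uE$ and $\nabla_vE$ have the same norm, and the claim follows. ∎

## 4 Relative Entropy between Boundary Fields

We first exclude stretching and then turn to bendings. The Section closes with Robin boundary conditions.

### 4.1 Boundary Fields with Different Metrics

**Lemma 4.** *If $X$ is a deformation with $k\in\mathcal K$, then $X$ is a bending.*

*Proof.* We first show that $X$ is Lipschitz. Let $B=B(x,\ell)$ be the intersection of $\Sigma$ with a small ball centred at $x\in\Sigma$. If $y,y'\in B$ and $|X(y)-X(y')|>4\ell$, then

$$|k(y,y')|\ge G(2\ell)-G(4\ell)\gtrsim\ell^{1-n}.$$

By (6), such pairs make up a fraction $o(1)$ of $B\times B$, uniformly in $x$. So there is a point $p_B\in X(B)$ with $|X-p_B|\le4\ell$ on all but a fraction $o(1)$ of $B$.

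If $B'\subset B$ has half the radius and $\ell$ is small, some point is non-exceptional for both balls. Hence $|p_B-p_{B'}|\le6\ell$. Telescoping and continuity give $|p_{B(x,\ell)}-X(x)|\le12\ell$. For small $\ell=|x-y|$, comparing $B(x,\ell)$ and $B(y,\ell)$ with $B(x,2\ell)$ then gives $|X(x)-X(y)|\le48\ell$. Thus $X$ is Lipschitz.

Suppose $X$ is not bi-Lipschitz. Then there are $x_j\ne y_j$ and $\ell_j>0$ with $|X(x_j)-X(y_j)|\le\ell_j=o(|x_j-y_j|)$. On $B(x_j,\ell_j)\times B(y_j,\ell_j)$ the first term of $k$ is $\gtrsim\ell_j^{1-n}$, while the second is $o(\ell_j^{1-n})$. This contradicts (6).

Finally, let $Z$ be differentiable at an interior point $u_0$ of a chart. As $\ell\to0$, the function $\ell^{n-1}k(u_0+\ell u,u_0+\ell v)$ converges for $u\ne v$ to a positive multiple of

$$|\nabla Z(u_0)z|^{1-n}-|\nabla Y(u_0)z|^{1-n}.$$

By (6) and Fatou's lemma this limit vanishes. So $\mathrm dX$ preserves lengths almost everywhere. ∎

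### 4.2 Bendings in Three and Four Dimensions

For a bending, (1) gives in each chart

$$|k|\asymp\frac{|E|}{|z|^{n+1}},\qquad|\nabla_uk|\lesssim\frac{|\nabla_uE|}{|z|^{n+1}}+\frac{|E|}{|z|^{n+2}}.\tag{12}$$

To use Lemma 2 we therefore need the Hardy inequality $\|k\|_{2,2}\lesssim\|k\|_{\mathcal K}$. For general kernels this is false when $d=3$, as a constant kernel shows. In that dimension we must rule out a surface that is corrugated at every scale in such a way that $k$ is nearly constant. We do so with the classical fact of distance geometry that squared Euclidean distances form a kernel of finite rank [12].

**Lemma 5.** *For every $d\ge3$ and every bending, $\;\|E\|^2_{2,2n+4}\lesssim1+\|k\|^2_{\mathcal K}$.*

*Proof.* For $n\ge3$ put $\kappa=k$. For $n=2$ put $\kappa=1/\rho-1/r$. In the latter case $4\pi k-\kappa$ has Lipschitz norm $\lesssim1$, because $(\mathrm e^{-ms}-1)/s$ is smooth. In both cases

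$$|\kappa|\asymp|E|\,|z|^{-n-1},\qquad\|\kappa\|_{\mathcal K}\lesssim1+\|k\|_{\mathcal K},$$

where the norm of $\kappa$ is taken over $Q\times Q$.

For $j\ge0$, consider the cubes $P\subset Q$ of side $\ell_P=2^{-j}$ with vertices in $2^{-j-1}\mathbb Z^n$. Cubes of the same size have bounded overlap, and every pair $u\ne v$ lies in a cube of side $\asymp|z|$. Let $c_P$ and $s_P$ be the mean and the standard deviation of $\kappa$ on $P\times P$. Then

$$\|E\|_{2,2n+4}^2\asymp\|\kappa\|^2_{2,2}\lesssim\sum_P\ell_P^{2n-2}\,(c_P^2+s_P^2).\tag{13}$$

*The standard deviations.* By the symmetry of $\kappa$ and by (5),

$$s_P^2\lesssim\operatorname*{avg}_{u,u',v\in P}|\kappa(u,v)-\kappa(u',v)|^2\lesssim\ell_P^{1-3n}\iint_{P\times P}\|\kappa(u,\cdot)-\kappa(u',\cdot)\|^2_{H^{1/2}}\,\mathrm du\,\mathrm du'.$$

Since $\sum_{P\ni u,u'}\ell_P^{-n-1}\lesssim|u-u'|^{-n-1}$, it follows that

$$\sum_P\ell_P^{2n-2}s_P^2\lesssim\|\kappa\|^2_{\mathcal K}.\tag{14}$$

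*The means for $n\ge3$.* For each $P\ne Q$ choose a parent, that is, a cube of the family that contains $P$ and has twice its side. Let $P^i$ be the $i$-th ancestor of $P$. Then $|c_P|\lesssim|c_Q|+\sum_{i\ge1}s_{P^i}$. A cube has $\lesssim2^{in}$ descendants at depth $i$, so

$$\sum_P\ell_P^{2n-2}s_{P^i}^2\lesssim2^{-i(n-2)}\sum_P\ell_P^{2n-2}s_P^2 .$$

Also $|c_Q|\le\|\kappa\|_{\mathcal K}$ and $\sum_P\ell_P^{2n-2}<\infty$. Minkowski's inequality and (14) give $\sum_P\ell_P^{2n-2}c_P^2\lesssim\|\kappa\|^2_{\mathcal K}$.

*The means for $n=2$.* We claim that

$$|c_P|\lesssim s_P+\ell_P.\tag{15}$$

Since $\sum_P\ell_P^4<\infty$, this completes the proof in view of (13) and (14).

Write $c=c_P$ and $P=u_0+\ell Q$. By (9), $\kappa=E/(r\rho(r+\rho))\ge-C\ell$ on $P\times P$. This proves (15) if $c\le0$. Suppose then that $c>0$. From $|\kappa|\lesssim1/|z|$ we get $a:=c\ell\lesssim1$.

Put $\rho_c=r/(1+cr)$. Then $1/\rho-1/\rho_c=\kappa-c$, and hence $|\rho^2-\rho_c^2|\lesssim\ell^3|\kappa-c|$ on $P\times P$. After rescaling $P$ to $Q$, the function $r^2-\rho_c^2$ becomes $c\ell^3K$, where

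$$K=\frac{\tilde r^3(2+a\tilde r)}{(1+a\tilde r)^2},\qquad\tilde r=|\tilde Y(u)-\tilde Y(v)|,\qquad\tilde Y(u)=\frac{Y(u_0+\ell u)-Y(u_0)}\ell .$$

The rescaled chord defect $\tilde E(u,v)=E(u_0+\ell u,u_0+\ell v)$ therefore satisfies

$$\|\tilde E-c\ell^3K\|_{L^2(Q\times Q)}\lesssim\ell^3s_P.\tag{16}$$

The kernel $\rho^2=|Z(u)|^2+|Z(v)|^2-2Z(u)\cdot Z(v)$ has rank at most five, and so has $r^2$. Thus $\tilde E$ has rank at most ten.

In contrast, $K$ has infinite rank. Indeed, for interior $v$ the column $K(\cdot,v)$ is smooth away from $v$ but is not $C^3$ at $v$, so these columns are linearly independent. The columns of a continuous kernel of finite rank span a finite-dimensional space.

The kernels of rank at most ten form a closed subset of $L^2(Q\times Q)$, so $K$ has positive distance from them. The same holds at $\ell=0$, where $\tilde Y$ is the linear embedding $\nabla Y(u_0)$. The distance is continuous in $(a,u_0,\ell)$, and these parameters range over a compact set. Hence the distance is $\gtrsim1$, and (16) gives $c\lesssim s_P$. ∎

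Combining the Lemmas gives the main result.

**Theorem 6.** *Let $d\in\{3,4\}$ and let $X$ be a deformation of $\Sigma$. Then $D_{\rm KL}(\mu_X\|\mu_\Sigma)<\infty$ if and only if $X$ is a bending and $\mathcal B(X)<\infty$. For bendings,*

$$1+D_{\rm KL}(\mu_X\|\mu_\Sigma)\asymp1+\mathcal B(X),$$

*with constants depending only on $\Sigma$, $m$ and the bi-Lipschitz constant of $X$.*

*Proof.* By Lemmas 1 and 4, finite relative entropy forces $X$ to be a bending. For a bending, (8) and Lemmas 2 and 5 give $\mathcal B(X)\lesssim1+\|k\|^2_{\mathcal K}$.

Conversely, let $\mathcal B(X)<\infty$. By (8), (12) and Lemma 3, the squared $L^2$ norms of $\nabla k$ and $k/|z|$ are $\lesssim1+\mathcal B(X)$ in each chart, the gradient being taken off the diagonal. Cutting $k$ off at distance $\varepsilon$ from the diagonal and letting $\varepsilon\to0$ shows that $k\in H^1(Q\times Q)$. Outside a fixed neighbourhood of the diagonal, $k$ has Lipschitz norm $\lesssim1$. By (4), $\|k\|_{\mathcal K}^2\lesssim1+\mathcal B(X)$. Lemma 1 completes the proof. ∎

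**Remark 1.** For $d=3,4$, every $C^{1,\alpha}$ bending with $\alpha>n/4$ has finite relative entropy. The exponent is sharp. Let $\Sigma$ be a flat $n$-disc of radius $10$ and, for small $\varepsilon>0$, put

$$\theta(t)=\varepsilon\sum_{j\ge0}2^{-jn/4}\cos(2^jt),\qquad X(u)=\Big(\int_0^{u_1}\cos\theta,\ \int_0^{u_1}\sin\theta,\ u_2,\dots,u_n\Big).$$

This is a $C^{1,n/4}$ bending. By Parseval's identity and Hölder's inequality, $\int_{-\pi}^{\pi}|\theta(t+h)-\theta(t)|^4\,\mathrm dt\gtrsim\varepsilon^4h^n$ for $0<h<1$. Integrating out the other coordinates gives $\mathcal B(X)\gtrsim\varepsilon^4\int_0^1\mathrm dh/h=\infty$.

**Remark 2.** The energy $\mathcal B$ is scale invariant. At a straight crease or a conical point of a flat sheet, $\mathrm dX$ is non-constant and homogeneous of degree zero. Every small dyadic annulus then contributes the same positive amount, and the relative entropy is infinite.

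### 4.3 Higher Dimensions and Rigidity

For $d\ge5$, a chord defect of order $|z|^4$ is no longer compatible with Lemma 5. The field therefore detects curvature.

**Theorem 7.** *Let $d\ge5$ and let $X$ be a deformation of $\Sigma$. If $D_{\rm KL}(\mu_X\|\mu_\Sigma)<\infty$, then $X$ is a $C^{1,1}$ bending and $\mathrm{II}_X=\pm\mathrm{II}$ almost everywhere, with a sign that may depend on the point. Conversely, every smooth bending with $\mathrm{II}_X=\pm\mathrm{II}$ at each point has finite relative entropy.*

*Proof.* By Lemmas 1, 4 and 5, $X$ is a bending with $\|E\|_{2,2n+4}<\infty$. Let $Q'$ be a cube compactly contained in the interior of $Q$, and write $v=u+t\xi$ with $|\xi|=1$. For small $t_0$,

$$\int_0^{t_0}t^{3-n}\,\big\|t^{-4}E(u,u+t\xi)\big\|^2_{L^2(Q'\times\mathbb S^{n-1})}\,\mathrm dt<\infty .$$

Since $n\ge4$, the norm tends to zero along some sequence $t\to0$. By (9) and Taylor's formula, along this sequence

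$$t^{-4}V_Z\to\tfrac1{12}|\partial_\xi^2Y|^2\quad\text{in }L^2(Q'\times\mathbb S^{n-1}).$$

By (10), $t^{-2}M$ is then bounded in $L^4$. Its distributional limit is $\frac14\partial_\xi^2Z$. Integrating against quadratic polynomials in $\xi$ shows that $Z\in W^{2,4}_{\rm loc}$.

The difference quotients of $\nabla Z$ now converge in $L^4_{\rm loc}$, so $t^{-4}V_Z\to\frac1{12}|\partial_\xi^2Z|^2$ in $L^2$. Hence $|\partial_\xi^2Z|=|\partial_\xi^2Y|$ for almost every $u$ and all $\xi$. In particular $Z\in C^{1,1}$. The tangential parts of both vectors are given by the Christoffel symbols of $g$, so $\mathrm{II}_X(\xi,\xi)^2=\mathrm{II}(\xi,\xi)^2$. A product of two polynomials vanishes only if one factor does, and so $\mathrm{II}_X=\pm\mathrm{II}$.

For the converse, the sign is locally constant where $\mathrm{II}\ne0$, and both forms vanish on the interior of the set where $\mathrm{II}=0$. By Bonnet's uniqueness theorem, $X$ is locally a rigid motion on a dense open set. The smooth function $E$ therefore vanishes to infinite order on the diagonal. By (12), $k\in H^1$, and (4) and Lemma 1 apply. ∎

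To discuss rigidity we use moving frames [13]. Orthonormalize $\partial_1Y,\dots,\partial_nY$ by the Gram–Schmidt process to obtain $e_1,\dots,e_n$, and add the unit normal $\nu$. With summation over repeated indices,

$$\mathrm de_j=e_i\,\omega_{ij}+\nu\,h_j,\qquad\mathrm d\nu=-e_i\,h_i,\tag{17}$$

$$\mathrm d\omega_{ij}+\omega_{il}\wedge\omega_{lj}=h_i\wedge h_j,\qquad\mathrm dh_j+h_i\wedge\omega_{ij}=0.\tag{18}$$

The forms $\omega_{ij}$ are linear in $\nabla g$, with coefficients that are smooth functions of $g$. The span of the $h_j$ has dimension $\operatorname{rank}\mathrm{II}$.

Suppose the frame of a bending $Z$ is Lipschitz and solves (17) with the same $\omega$ and $h$ as $Y$, possibly after reversing the normal. The two frames then differ by a constant orthogonal matrix, so $Z$ and $Y$ differ by a rigid motion. This is Bonnet's argument.

**Theorem 8.** *Assume one of the following:*

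1. *$d=4$ and $\mathrm{II}$ is everywhere non-degenerate;*
2. *$d\ge5$, and $\mathrm{II}$ has rank at least two everywhere or vanishes identically.*

*Then a deformation $X$ satisfies $D_{\rm KL}(\mu_X\|\mu_\Sigma)<\infty$ if and only if it is the restriction of a rigid motion.*

*Proof.* A rigid motion gives $\mu_X=\mu_\Sigma$. Conversely, it suffices to show that $X$ is locally a rigid motion. Indeed, $\Sigma$ is connected, and under either assumption two rigid motions that agree on an open subset of $\Sigma$ agree on all of $\Sigma$.

Case 1 follows from Theorem 6 and Proposition 10 in Appendix A.

In case 2, Theorem 7 shows that the frame of $Z$ is Lipschitz and has the forms $\omega_{ij}$ and $fh_j$, where $f=\pm1$ is measurable. If $\mathrm{II}=0$ we may take $f=1$. Otherwise, the second equation in (18) holds for both $h$ and $fh$ in the sense of distributions, so $\mathrm df\wedge h_j=0$ for all $j$. Locally two of the $h_j$ are independent, hence $\mathrm df=0$. Bonnet's argument completes the proof. ∎

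**Remark 3.** Some curvature assumption is needed. Let $\Sigma$ contain a flat annular piece that surrounds a small smooth bump. Reflecting the bump in the plane of the annulus is a non-rigid bending. Its kernel $k$ is smooth and vanishes near the diagonal, so the relative entropy is finite in every dimension.

### 4.4 Robin Boundary Conditions

Let $\Omega$ be a bounded region with smooth connected boundary $\Sigma$, and let $\sigma\ge0$ be smooth. The Robin field is defined by the form $\int_\Omega(|\nabla F|^2+m^2F^2)+\int_\Sigma\sigma F^2$. Minimizing over $F$ with given boundary values shows that its boundary field has precision operator $\Lambda+\sigma$. Here $\Lambda$ is the Dirichlet-to-Neumann operator of $-\Delta+m^2$.

The difference $\Lambda-\sqrt{-\Delta_\Sigma}$ is a classical pseudodifferential operator of order zero with principal symbol

$$\frac12\Big(\frac{\mathrm{II}(\xi,\xi)}{|\xi|^2}-\operatorname{tr}\mathrm{II}\Big),\tag{19}$$

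where $\mathrm{II}$ is positive for a ball. See [14, Ch. 12, Prop. C.1] and [15, Eq. (4.1.2)]. The mass enters the symbol recursion of [16] only at order $-1$.

**Theorem 9.** *Let $d\ge3$. Let $(\Omega,\sigma)$ and $(\Omega',\sigma')$ be as above, with the same mass, and let $X:\partial\Omega\to\partial\Omega'$ be a smooth diffeomorphism. The relative entropy between the first boundary field and the pullback of the second is finite if and only if $X$ is the restriction of a rigid motion and $\sigma=\sigma'\circ X$.*

*Proof.* Under the stated condition the two laws coincide. For the converse, the precision operators on $L^2(\partial\Omega)$ are

$$P=\Lambda+\sigma,\qquad P'=J\,X^*(\Lambda'+\sigma')(X^*)^{-1},$$

where $J$ is the Jacobian of $X$. Equivalence requires $P^{-1/2}(P'-P)P^{-1/2}$ to be Hilbert–Schmidt. On a closed $n$-manifold, a classical operator of order $-j$ whose principal symbol is not identically zero is Hilbert–Schmidt exactly when $2j>n$. Since $n\ge2$, the symbols of $P'-P$ of orders one and zero must both vanish.

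At order one we get $J|\xi|_{g'}=|\xi|_g$, where $g'$ is the pulled-back metric. Thus $g'=a^2g$ with $a^{n-1}=1$, and $X$ is an isometry.

At order zero, (19) shows that $\mathrm{II}-\mathrm{II}_X=bg$ for some function $b$. The Codazzi equations make $b$ constant. If $\lambda_i$ are the principal curvatures of $\partial\Omega$, the Gauss equations give $(\lambda_i-b)(\lambda_j-b)=\lambda_i\lambda_j$ for $i\ne j$.

Suppose $b\ne0$. Then the sum of any two principal curvatures equals $b$ on $\partial\Omega$ and $-b$ on $\partial\Omega'$. This is impossible, because each boundary has positive principal curvatures at a point farthest from the origin. So $b=0$, and $X$ is a rigid motion by Bonnet's theorem. The equation at order zero then reduces to $\sigma=\sigma'\circ X$. ∎

**Remark 4.** For curves, that is for $n=1$, the equation at order one holds automatically and operators of order $-1$ are Hilbert–Schmidt. The threshold $d=3$ for the shape of a smooth Robin boundary is therefore the one found in [1] for the Robin coefficient.

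## 5 Conclusion

We have studied which deformations of a boundary are visible in one configuration of its boundary field. For free boundary conditions and $d\ge3$, stretching is always visible. In three and four dimensions a bending is visible exactly when the quartic energy $\mathcal B$ is infinite. From five dimensions on, the field also detects the second fundamental form up to sign. For smooth Robin boundaries, every change of shape is visible from three dimensions on.

Several questions remain. We do not know whether the round sphere in $\mathbb R^3$ has a non-rigid bending of finite relative entropy. By Theorem 6, a negative answer would imply the rigidity of its $C^{1,\alpha}$ isometric embeddings for $\alpha>1/2$, which is part of [7, Conj. 2]. For $d\ge5$, we have not classified the non-smooth bendings of finite relative entropy when the assumptions of Theorem 8 fail. It would also be interesting to extend Theorem 9 to Lipschitz regions.

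## Appendix A Rigidity in Four Dimensions

For smooth maps the following statement is the Beez–Killing theorem [13]. We reach the required regularity by the mollification method of Conti, De Lellis and Székelyhidi [6], which was used in fractional Sobolev spaces in [8].

**Proposition 10.** *Let $d=4$ and let $\mathrm{II}$ be everywhere non-degenerate. Every bending with $\mathcal B(X)<\infty$ is locally a rigid motion.*

*Proof.* We work on a cube $Q'$ compactly contained in the interior of a chart. Constants may now depend on $X$ and $Q'$.

*Mollification.* Let $Z_\varepsilon=Z*\eta_\varepsilon$, with a standard even mollifier $\eta$, and set

$$\beta(u)=\varepsilon+\Big(\operatorname*{avg}_{B(u,\varepsilon)\times B(u,\varepsilon)}|W_Z|^4\Big)^{1/4}.$$

The average is bounded by a multiple of the integral of $|W_Z|^4|z|^{-6}$ over $B(u,\varepsilon)\times B(u,\varepsilon)$. This function is integrable by (8), so

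$$\sup_{Q'}\beta\to0,\qquad\int_{Q'}\beta^4\lesssim\varepsilon^3.\tag{20}$$

The metric $g_\varepsilon$ induced by $Z_\varepsilon$ satisfies

$$(g*\eta_\varepsilon-g_\varepsilon)(u)=\frac12\iint\eta_\varepsilon(u-v)\,\eta_\varepsilon(u-v')\,(W_Z^{\mathsf T}W_Z)(v,v')\,\mathrm dv\,\mathrm dv'.$$

Hence $|g_\varepsilon-g|\lesssim\beta^2$ and $|\nabla g_\varepsilon-\nabla g|\lesssim\beta^2/\varepsilon$. Also $|\nabla^2Z_\varepsilon|\lesssim\beta/\varepsilon$.

For small $\varepsilon$, the map $Z_\varepsilon$ is thus an immersion. Denote its frame by $F^\varepsilon=(e^\varepsilon_j,\nu^\varepsilon)$ and its forms by $\omega^\varepsilon,h^\varepsilon$. The forms of $Y$ are still $\omega,h$. With $\tau=\omega^\varepsilon-\omega$ we have $|\tau|\lesssim\beta^2/\varepsilon$ and $|h^\varepsilon|\lesssim\beta/\varepsilon$. By (20) and Hölder's inequality,

$$\int_{Q'}\big(|\tau|+|\tau||h^\varepsilon|+|\tau|^2|h^\varepsilon|\big)\lesssim\varepsilon^{1/2}+\varepsilon^{1/4}+\sup\beta\longrightarrow0.\tag{21}$$

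*Compactness.* The frame $F^\varepsilon$ is a Lipschitz function of $\nabla Z_\varepsilon$. It is therefore bounded in $W^{3/4,4}$, and it converges almost everywhere to the frame $F$ of $Z$. By compact embedding it also converges in the norm $N(\zeta)=\|\zeta\|_{H^{1/2}}+\|\zeta\|_{L^4}$.

The Cauchy–Schwarz inequality gives

$$\iint\frac{|\zeta(u)|^2\,|\nu^\varepsilon(u)-\nu^\varepsilon(v)|^2}{|z|^4}\le\Big(\iint\frac{|\nu^\varepsilon(u)-\nu^\varepsilon(v)|^4}{|z|^6}\Big)^{1/2}\Big(\iint\frac{|\zeta(u)|^4}{|z|^2}\Big)^{1/2},$$

so $\|\zeta\nu^\varepsilon\|_{H^{1/2}}\lesssim N(\zeta)$. Now $h_j^\varepsilon=\nu^\varepsilon\cdot\mathrm de_j^\varepsilon$, and $\mathrm de_j^\varepsilon$ is locally bounded in $H^{-1/2}$. For $\zeta$ supported in a fixed compact subset of the interior of $Q'$, we obtain componentwise

$$\Big|\int\zeta\,h_j^\varepsilon\Big|\lesssim N(\zeta).\tag{22}$$

Along a subsequence, $h^\varepsilon_j$ therefore converges in distributions to some $h_j^*$.

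*Identification of the limit.* By (18),

$$h_i^\varepsilon\wedge h_j^\varepsilon-h_i\wedge h_j=\mathrm d\tau_{ij}+O(|\tau|+|\tau|^2),\qquad|\mathrm dh^\varepsilon|\lesssim(1+|\tau|)\,|h^\varepsilon|.$$

Take the wedge product of the first identity with $h_l^\varepsilon$, and use

$$\mathrm d\tau_{ij}\wedge h_l^\varepsilon=\mathrm d(\tau_{ij}\wedge h_l^\varepsilon)+\tau_{ij}\wedge\mathrm dh_l^\varepsilon.$$

By (21), $(h_i^\varepsilon\wedge h_j^\varepsilon-h_i\wedge h_j)\wedge h_l^\varepsilon$ tends to zero in distributions. Symmetrizing in $j$ and $l$ removes the term cubic in $h^\varepsilon$. The second equation in (18) also passes to the limit by (21). We arrive at

$$h_i\wedge h_j\wedge h_l^*+h_i\wedge h_l\wedge h_j^*=0,\qquad\mathrm dh_j^*+h_i^*\wedge\omega_{ij}=0.\tag{23}$$

Since $\mathrm{II}$ is non-degenerate, $h_1,h_2,h_3$ is a coframe. We may thus write $h_j^*=a_{jl}h_l$ with distributions $a_{jl}$. The first equation in (23) with $j=l\ne i$ shows that the matrix $a$ is diagonal. With $i,j,l$ distinct, it shows that the diagonal entries agree. So $h_j^*=fh_j$ for one distribution $f$. The second equation then gives $\mathrm df\wedge h_j=0$ for all $j$, and $f$ is constant.

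*Conclusion.* By (22), the density of smooth functions and $N(F^\varepsilon-F)\to0$, we have $F^\varepsilon h_j^\varepsilon\to fFh_j$ in distributions. By (21), $F^\varepsilon\omega^\varepsilon_{ij}\to F\omega_{ij}$ in $L^1$. Thus $F$ solves (17) with the smooth forms $\omega$ and $fh$, and is therefore smooth. The first equation in (18) now gives $f^2=1$, and Bonnet's argument applies. ∎
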